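# On the Redundancy Needed for Exact Node-Fault Tolerance of RBF and ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A code protects a message against random erasures at constant redundancy. This paper shows that a neural network cannot in general be protected at such a cost if its output has to be exact. Nodes are stuck at zero independently at a fixed rate. Two targets with $O(n)$ nodes and an $n\times n$ weight matrix $W$ are considered: (1) a Gaussian RBF network with $n$ outputs and (2) a ReLU network with one output. For almost every $W$, reproducing the target exactly, even with probability $e^{-\sqrt n}$, takes $\Omega(n\sqrt{\log n/\log\log n})$ nodes. With at most $n(\log n)^{O(1)}$ nodes, it takes $\Omega(n^2\log n/\log\log n)$ weights. Inputs and outputs are reliable, and depth and weight magnitudes are unrestricted. For (2), the bounds hold among ReLU networks. For (1), they hold for any countable family of piecewise smooth node functions and reliable decoders fixed independently of $W$, and the weight bound is tight up to the factor $\log\log n$.

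## 1 Introduction

A neural network can be protected against node faults by replicating nodes [12], or by injecting faults during training, a method now best known as dropout [16]. Sum, Leung and Ho [17] proved that node-fault-injection training of an RBF network converges. Up to rescaling, its objective function is the mean square error of the faulty network. Their result tells what training finds within a given network. It leaves open how large the network must be before it contains a fault tolerant solution at all.

Coding theory suggests that a constant factor might be enough. Judd and Munro [7] observed that networks trained with unreliable hidden nodes develop error-correcting codes. McCourt, Fiete and Chuang [10] recently conjectured, from experiments with dropped weights, that fault-trained language models keep a constant fraction of their capacity at every size.

The classical constructions cost more. For Boolean circuits, von Neumann's method costs a logarithmic factor [11, 13]. Zlokapa *et al.* [19] protect ReLU nodes at polylogarithmic overhead, for fault rates below a threshold of about $3.7\%$. Approximation by faulty networks is studied in [9, 18].

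Known lower bounds rest on particular restrictions. The $\Omega(n\log n)$ bound for Boolean circuits [5] is the cost of reading unencoded inputs through noisy gates. The bounds of Elias [4], Rachlin and Savage [14] and Krishna and Zémor [8] concern componentwise, local or constant-depth operations on codewords. Yao's bounds [18] for edge dropout come from the randomness of the output layer, from cuts, and from counting surviving edges. None of these excludes a deep network that encodes its signals, reacts to faults as they occur, and decodes at the end. Indeed, errors in the *outputs* of a matrix multiplication can be corrected cheaply by coding [6, 15].

In this paper, it is shown that faults in the signals *entering* a generic weight matrix admit no such remedy when the result has to be exact. For almost every target in two simple families, the ratio of faulty nodes needed to fault-free nodes tends to infinity, at every fixed fault rate. The bounds cover all choices of weights, and hence all training algorithms. To the best of our knowledge, they are the first superlinear node bounds under random node faults that allow reliable inputs, a reliable decoder, unbounded fan-in and unbounded depth. For networks with a linear output layer, we also obtain a sharp bound on reliability.

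Section 2 defines the networks and the targets. Section 3 states the results and Section 4 proves them. Section 5 concludes with what remains open.

## 2 Networks with node fault

Fix $0<p<1$. The fault variables $\beta_1,\beta_2,\ldots\in\{0,1\}$ are independent, with $\Pr(\beta_t=1)=p$, and are independent of the input. Logarithms are natural, $e_i$ is a unit vector, $\mathbf 1$ is the all-ones vector and $[z]_+=\max\{z,0\}$.

### 2.1 Network model

A network with $M$ nodes computes, for $t=1,\ldots,M$,

$$z_t=b_t+\sum_k B_{tk}x_k+\sum_{s<t}A_{ts}u_s,\qquad u_t=(1-\beta_t)\,g_t(x,z_1,\ldots,z_t). \tag{1}$$

Its output is $\tilde f(x)=g_0(x,z_1,\ldots,z_M)$. The parameters $A,B,b$ are arbitrary real numbers. The *number of weights* $E$ is the number of nonzero entries of $A$ and $B$.

In a *ReLU network*, $g_t=[z_t]_+$ for $t\ge1$, and the output is $z_M$.

In a *general network*, the functions $g_t$ come from a *library*. This is a countable family of $C^\infty$ functions, each with an open domain, fixed before the target weights are chosen. For $t\ge1$, the network may select $g_t$ by any rule that depends on $x$ and $\beta_1,\ldots,\beta_{t-1}$. It may select $g_0$ by any rule that depends on $x$ and all of $\beta$.

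The general model covers Gaussian and sigmoid nodes, products and normalizations. Through selection it covers piecewise smooth nodes such as ReLU, maximum and threshold. It also grants perfect detection of earlier faults, and reliable encoders and decoders from the library at no cost. A node does not know its own fault, or later ones, in advance.

### 2.2 Two target networks

Let $W\in R^{n\times n}$. The *RBF target* has $2n$ inputs, $n$ outputs and a fixed width $\sigma>0$:

$$f_W(x)=W\phi(x),\qquad \phi_i(x)=\exp\left(-\frac{\|x-e_i-e_{n+i}\|^2}{\sigma}\right),\quad i=1,\ldots,n. \tag{2}$$

Without faults it needs $n$ Gaussian nodes, $n$ output sums and $n^2$ weights.

The *ReLU target* has input $x=(x',x'')\in[-1,1]^{2n}$ and a single output:

$$f_W(x)=\sum_{j=1}^n\Big[\tfrac12+\sum_{i=1}^nW_{ji}[x_i']_+-|x_j''|\Big]_+ . \tag{3}$$

Without faults, $4n$ hidden ReLU nodes and $n^2+6n$ weights suffice.

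### 2.3 Standby sparing

Our benchmark is the classical method of standby sparing. Replace each Gaussian node of (2) by $m$ copies. A copy selects $\phi_i$ if all earlier copies are faulty, and selects zero otherwise. This uses $mn$ hidden nodes and $mn^2$ weights. With probability at least $(1-p^m)^n$, the network is exact at every input.

For a ReLU network with $N$ hidden nodes, replace node $t$ by the nodes

$$u_{t,r}=(1-\beta_{t,r})\Big[z_t-\sum_{r'<r}u_{t,r'}\Big]_+,\qquad r=1,\ldots,m,$$

and let later nodes read their sum. The sum equals $[z_t]_+$ unless all $m$ copies fail. So the network is exact with probability at least $(1-p^m)^N$.

For both targets, $m=O(\log n)$ gives success probability $1-1/n$.

## 3 Main Results

The one substantial result used without proof is the following.

**Theorem 1 (Sard's Theorem, see [1]).** *Let $F$ be a $C^\infty$ map from a smooth submanifold of a Euclidean space to $R^k$. The values that $F$ takes at points where its differential is not onto form a set of Lebesgue measure zero.*

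Both main theorems conclude with the inequality

$$E\ \ge\ n^2\left(\frac{\log n}{120\log\kappa}-2\right),\qquad \kappa=\max\left\{\log n,\ 3+\frac Mn\right\}. \tag{4}$$

Here and below, $n$ is larger than a constant that depends only on $p$.

### 3.1 RBF target

**Theorem 2.** *Fix a library and $\sigma>0$. For almost every $W$, the following holds. Let $x$ be uniform on $\{-1,1\}^{2n}$. If a general network outputs the exact value of (2) with probability at least $e^{-\sqrt n}$, taken over $x$ and $\beta$, then it satisfies (4). Consequently,*

$$M\ \ge\ \frac n8\sqrt{\frac{\log n}{\log\log n}}. \tag{5}$$

When $M\le n(\log n)^{O(1)}$, inequality (4) gives $E=\Omega(n^2\log n/\log\log n)$. Standby sparing achieves $O(n^2\log n)$. In this range, no code or decoder can therefore save more than a factor $O(\log\log n)$ in weights. Inequality (4) also shows that $E\le Cn^2$ forces $M\ge n^{1+c}$ for large $n$, where $c>0$ depends only on $C$.

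### 3.2 Single-output ReLU target

The obstruction does not come from having many outputs.

**Theorem 3.** *For almost every $W$, the following holds. Suppose that, at each $x\in[-1,1]^{2n}$, a ReLU network outputs the exact value of (3) with probability at least $e^{-\sqrt n}$. Then it satisfies (4) and (5).*

For bounded parameters, exactness can be relaxed to a small, unspecified tolerance.

**Corollary 1.** *Let $W$ be as in Theorem 3, let $M$ and $E$ violate (4), and let $b_{\max}<\infty$. There is $\varepsilon>0$ with the following property. Every ReLU network with $M$ nodes, at most $E$ weights and all parameters in $[-b_{\max},b_{\max}]$ has an input $x\in[-1,1]^{2n}$ at which*
$$\Pr\big(|\tilde f(x)-f_W(x)|\le\varepsilon\big)<e^{-\sqrt n}.$$

### 3.3 Networks with a linear output layer

Suppose that a network has $L$ hidden nodes and the output

$$\tilde f(x)=w_0+\sum_{t=1}^L u_t(x)\,w_t,\qquad w_t\in R^n. \tag{6}$$

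Here $u_t$ is $(1-\beta_t)$ times a completely arbitrary function of $x$ and $\beta_1,\ldots,\beta_{t-1}$.

**Theorem 4.** *Let $f$ be any function into $R^n$ whose range lies in no affine hyperplane. Every network (6) satisfies*

$$\Pr(\tilde f=f\text{ at every input})\le\left(1-p^{L/n}\right)^n. \tag{7}$$

*If $x$ is random and $f(x)$ has covariance matrix $\Sigma$, then*

$$\mathbb E\|f(x)-\tilde f(x)\|^2\ \ge\ n(\det\Sigma)^{1/n}\,p^{L/n}. \tag{8}$$

For the RBF target with invertible $W$ and $L=mn$, standby sparing attains equality in (7). The left side of (8) is the error that fault injection training seeks to minimize. Thus (8) is a floor for that objective function at every depth.

## 4 Proof of Theorems

We first show that an identity holding for a generic $W$ can be differentiated with respect to $W$. This turns a network into a linear process, which is bounded in Section 4.2. Theorems 2 and 3 then follow from two reductions.

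### 4.1 Differentiating with respect to the target

**Lemma 1.** *Let $\Psi(\theta,W)$ be a $C^\infty$ map from an open subset of $R^k\times R^{n\times n}$ to $R^r$. For almost every $W$, and every $\theta$ with $\Psi(\theta,W)=0$, there is a linear map $H\mapsto\dot\theta(H)$ such that $d\Psi(\dot\theta(H),H)=0$ for all $H\in R^{n\times n}$.*

*Proof.* For $I\subseteq\{1,\ldots,r\}$, consider the points where the $\Psi_i$, $i\in I$, vanish and have independent differentials. They form a manifold. Discard the critical values of its projection to $W$, for every $I$. By Theorem 1, only a null set is discarded.

At a zero $(\theta,W)$ of $\Psi$, choose $I$ so that the $d\Psi_i$, $i\in I$, form a basis of the span of all the $d\Psi_i$. The tangent space of the corresponding manifold is $\ker d\Psi$. If $W$ was not discarded, this space projects onto $R^{n\times n}$. Take a linear right inverse. **Q.E.D.**

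The lemma applies to countably many maps $\Psi$ at once.

### 4.2 A lower bound for linear processes

Let $\mathcal V$ be the space of linear forms in $H\in R^{n\times n}$. Let $\mathcal X$ be a vector space with a linear map $\delta:\mathcal X\to R^n$. Define $\tau_i:\mathcal X\to\mathcal V$ by letting $\tau_i(v)$ be the form $H\mapsto\delta(v)^THe_i$.

A *process* with $T$ steps consists of:

- fixed linear maps $a_0,\ldots,a_T:\mathcal X\to\mathcal V$;
- independent random variables $\eta_1,\ldots,\eta_T$, each taking two real values, both with probability at least $\rho>0$;
- real coefficients $\gamma_s$ that depend only on $\eta_1,\ldots,\eta_{s-1}$.

Step $s$ is *active* if $\gamma_s\ne0$. Put

$$R_s=a_0+\sum_{t=1}^s\eta_t\gamma_ta_t .$$

**Lemma 2.** *Let $n$ be large in terms of $\rho$. Let $\kappa\ge\log n$, $\dim\mathcal X\le\kappa n$ and $T\le\kappa n$. Assume the following conditions.*

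(C1) *There are disjoint sets of steps $\Pi_1,\ldots,\Pi_n$ with $\tau_i\in\mathrm{span}\{a_s:s\in\Pi_i\}$. Any $r$ steps taken from $r$ different sets $\Pi_i$ are all inactive with probability at most $2^{-r}$.*

(C2) *With probability at least $\frac12e^{-\sqrt n}$, $\dim\delta(\ker R_T)\ge 3n/4$.*

*Then*

$$\sum_{s=1}^T\mathrm{rank}\,a_s\ \ge\ n^2\left(\frac{\log n}{60\log\kappa}-1\right).$$

The idea is to divide the steps into layers. A step that later steps cannot undo is a gamble, so few such steps are active. These form the first layer. Once they are removed, the argument applies again, and the number of active steps grows by at most a factor $\kappa^5$ per layer. Many layers are therefore needed, and each has total rank of order $n^2$. The difficulty is that $\ker R_T$, which represents the decoder, depends on all the outcomes.

*Proof.* Put $q_1=n/(16\kappa)$ and $q_2=n/(64\kappa^2)$. Note that $\log(2T)\le2\kappa$.

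**Step 1: restricting the decoder.** Let $\Omega$ be the event in (C2). For each outcome in $\Omega$, choose a subspace $Y\subseteq\ker R_T$ of dimension at least $3n/4$ on which $\delta$ is injective. Start with $X=\mathcal X$.

Suppose that some fixed subspace $X'\subseteq X$ has codimension at least $q_1$ in $X$ and satisfies

$$\Pr\big(\Omega\cap\{\dim Y-\dim(Y\cap X')\le q_2\}\big)\ \ge\ \frac{\Pr(\Omega)}{2T}. \tag{9}$$

Then replace $\Omega$ by the event on the left, $Y$ by $Y\cap X'$, and $X$ by $X'$. Repeat for as long as possible.

There are at most $\kappa n/q_1=16\kappa^2$ rounds, so $Y$ loses at most $n/4$ dimensions. At the end, $X$ is a fixed subspace and no $X'$ as above satisfies (9). On $\Omega$ we have $Y\subseteq X\cap\ker R_T$ and $\dim Y\ge n/2$. In particular $\dim\delta(X)\ge n/2$. Also,

$$\log(1/\Pr(\Omega))\le\sqrt n+1+32\kappa^3 .$$

**Step 2: the layers.** Starting from $I_0=\{1,\ldots,T\}$, define

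$$V^j_s=\sum_{t\in I_j,\ t>s}a_t(X),\qquad K_j=\{s\in I_j:\dim V^j_{s-1}-\dim V^j_s\ge q_1\},$$

and $I_{j+1}=I_j\setminus K_j$. These objects are not random, and the layers $K_j$ are disjoint.

For $s\in K_j$, the subspace $\{v\in X:a_sv\in V^j_s\}$ has codimension at least $q_1$ in $X$, so it violates (9). There are at most $T$ such pairs $(j,s)$. Hence there is an event $\Omega_0\subseteq\Omega$, with $\Pr(\Omega_0)\ge\Pr(\Omega)/2$, on which

$$\dim\big(a_s(Y)+V^j_s\big)-\dim V^j_s>q_2\qquad\text{for all }j\text{ and all }s\in K_j. \tag{10}$$

**Step 3: early layers have few active steps.** We construct events $\Omega_0\supseteq\Omega_1\supseteq\cdots$ and fixed sets $F_j$ with two properties. On $\Omega_j$, the set of active steps outside $I_j$ is exactly $F_j$. Writing $\ell_j=\log(1/\Pr(\Omega_j))$, we also have

$$|F_j|+\ell_j\le\kappa^{5(j+1)}\sqrt n. \tag{11}$$

For $j=0$, take $F_0=\emptyset$. Given $\Omega_j$ and $F_j$, put

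$$J=\sum_{t\in F_j}a_t(X),\qquad U_s=V^j_s+J .$$

These subspaces are fixed. On the whole probability space, define

$$X_0=X,\qquad X_s=\{v\in X_{s-1}:R_sv\in U_s\}.$$

Thus $X_s$ depends only on $\eta_1,\ldots,\eta_s$. On $\Omega_j$, every $v\in Y$ satisfies
$$R_sv=-\sum_{t>s}\eta_t\gamma_ta_tv\in U_s,$$
because every active step lies in $I_j\cup F_j$. So $Y\subseteq X_s$ for all $s$ on $\Omega_j$.

Call step $s$ *exposed* if it is active and the map $X_{s-1}\to\mathcal V/U_s$ induced by $a_s$ has rank at least $q_2/2$. This is decided before $\eta_s$ is drawn.

At an exposed step, the two values of $\eta_s$ give two candidates for $X_s$. Every $v$ in both candidates has $a_sv\in U_s$. Hence one candidate has codimension at least $q_2/4$ in $X_{s-1}$. So with conditional probability at least $\rho$, the dimension drops by at least $q_2/4$.

Let $N$ be the number of exposed steps, and $N'$ the number of them at which such a drop occurs. Conditioning step by step gives

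$$\mathbb E\big[2^{-N'}(1-\rho/2)^{-N}\big]\le1.$$

Since $N'\le4\kappa n/q_2=256\kappa^3$, we obtain $\mathbb E\,e^{\rho N/2}\le e^{256\kappa^3}$. By Markov's inequality,

$$N\le\frac2\rho\,(\ell_j+256\kappa^3+1) \tag{12}$$

outside an event of probability at most $\Pr(\Omega_j)/e$.

Next consider, on $\Omega_j$, an active step $s\in K_j$ that is not exposed. Since $Y\subseteq X_{s-1}$, the image of $a_s(Y)$ in $\mathcal V/U_s$ has dimension less than $q_2/2$. By (10), its image in $\mathcal V/V^j_s$ has dimension more than $q_2$. As $a_s(Y)\subseteq V^j_{s-1}$, it follows that

$$\frac{q_2}2<\dim\frac{V^j_{s-1}\cap U_s}{V^j_s}=\dim(J\cap V^j_{s-1})-\dim(J\cap V^j_s).$$

The right side is nonnegative for every $s$, and its sum over $s$ is at most $\dim J\le\kappa n|F_j|$. So there are at most $128\kappa^3|F_j|$ such steps.

Therefore, on a part of $\Omega_j$ that carries at least half of its probability, the number of active steps outside $I_{j+1}$ is at most

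$$k=(1+128\kappa^3)|F_j|+\frac2\rho(\ell_j+256\kappa^3+1).$$

There are at most $(T+1)^k$ sets of at most $k$ steps. Let $F_{j+1}$ be the one that occurs with the largest probability on this part, and let $\Omega_{j+1}$ be the portion on which it occurs. Then

$$|F_{j+1}|+\ell_{j+1}\le k+\ell_j+1+2\kappa k=O\big(\rho^{-1}\kappa^4(|F_j|+\ell_j+1)\big),$$

with an absolute implied constant. Since $\kappa\ge\log n$ and $n$ is large, (11) holds for $j+1$.

**Step 4: early layers have large rank.** Suppose that $\kappa^{5(j+1)}\le\sqrt n/4$. Steps outside $I_j\cup F_j$ are inactive on $\Omega_j$. By (C1), at most $\ell_j/\log2$ of the sets $\Pi_i$ contain such a step. At most $|F_j|$ of them meet $F_j$. By (11), at least $n/2$ of the sets $\Pi_i$ therefore lie inside $I_j$.

For each such $i$, the space $V^j_0$ contains $\tau_i(X)$. The spaces $\tau_i(X)$ involve different columns of $H$, so their sum is direct. Each has dimension at least $n/2$. Hence $\dim V^j_0\ge n^2/4$.

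Now $\dim V^j_0$ is the sum of the increments $\dim V^j_{s-1}-\dim V^j_s$. Steps outside $K_j$ contribute at most $Tq_1\le n^2/16$. Thus

$$\sum_{s\in K_j}\mathrm{rank}\,a_s\ge\frac{3n^2}{16}.$$

This holds for at least $\log n/(10\log\kappa)-2$ values of $j$. Summing over these disjoint layers proves the lemma. **Q.E.D.**

In both applications, $\rho=\min\{p,1-p\}$ and $\mathcal X=R^M\times R^n$. Its elements are written $(y,\delta)$, and the map $\delta$ is the second projection. Lemma 1 will supply matrices $\dot A(H)$ and $\dot B(H)$ that vanish wherever $A$ and $B$ do. Define maps $\mathsf A_t,\mathsf B_k:\mathcal X\to\mathcal V$ by

$$\mathsf A_t(y,\delta):H\mapsto y^T\dot A(H)e_t,\qquad \mathsf B_k(y,\delta):H\mapsto y^T\dot B(H)e_k .$$

The rank of each map is at most the number of weights in the corresponding column. So their ranks sum to at most $E$.

### 4.3 RBF target (Theorem 2)

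Freeze the following data: $M$, the positions of the nonzero weights, the set of pairs $(x,\beta)$ at which the output is correct, and the library functions selected at those pairs. Correctness is then a smooth system of equations in the weights, the biases and $W$. There are countably many such systems. Take $W$ outside all their exceptional sets in Lemma 1.

Differentiate (1) at a correct pair. We get $\dot z=\dot b+\dot Bx+\dot Au+A\dot u$ and $\dot u=\Delta\dot z$, where $\Delta$ is lower triangular and independent of $H$. Since $A$ is strictly lower triangular, $I-A\Delta$ is invertible. The output equation becomes

$$\frac{\partial g_0}{\partial z}(I-A\Delta)^{-1}(\dot b+\dot Bx+\dot Au)=H\phi(x).$$

Hence, at a correct pair, every $\delta\in R^n$ has a $y\in R^M$ such that

$$y^T(\dot b+\dot Bx+\dot Au)-\delta^TH\phi(x)=0\qquad\text{for all }H. \tag{13}$$

On $\{-1,1\}^{2n}$ we have $\phi_i(x)=(\lambda_0+\lambda_1x_i)(\lambda_0+\lambda_1x_{n+i})$, where

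$$\lambda_0=e^{-(n+1)/\sigma}\cosh(2/\sigma),\qquad\lambda_1=e^{-(n+1)/\sigma}\sinh(2/\sigma)>0.$$

Let $a_0$ send $(y,\delta)$ to the form $y^T\dot b(H)-\lambda_0^2\delta^TH\mathbf 1$. Take the following steps, in order.

1. For each $i\le n$, take $\eta=x_i$, $\gamma=1$ and $a=\mathsf B_i-\lambda_0\lambda_1\tau_i$.
2. For each $i\le n$ and $\zeta\in\{-1,1\}$, let $\eta$ be a fresh uniform sign. Let $\gamma$ be the indicator of $x_i=\zeta$, and let $a=\mathsf B_{n+i}-\lambda_1(\lambda_0+\zeta\lambda_1)\tau_i$. The two steps belonging to $i$ form $\Pi_i$. Define $x_{n+i}$ as the sign drawn at the active one.
3. For each $t\le M$, take $\eta=1-\beta_t$, $\gamma=g_t(x,z_1,\ldots,z_t)$ and $a=\mathsf A_t$.

The input $x$ is uniform, and each $\gamma$ depends only on earlier steps. The form $R_T(y,\delta)$ is the left side of (13), so (C2) holds.

The two maps in $\Pi_i$ differ by $2\lambda_1^2\tau_i$. Each of these two steps is inactive with probability $1/2$, according to $x_i$ alone. So (C1) holds.

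Finally, $T=M+3n\le\kappa n$ and $\sum_s\mathrm{rank}\,a_s\le2E+3n^2$. Lemma 2 gives (4).

If $3+M/n>\log n$, then (5) is immediate. Otherwise $\kappa=\log n$. Since $E\le2nM+M^2/2\le(M+2n)^2/2$, inequality (4) gives

$$(M+2n)^2\ge n^2\left(\frac{\log n}{60\log\log n}-4\right),$$

and (5) follows for large $n$. **Q.E.D.**

### 4.4 Single-output ReLU target (Theorem 3 and Corollary 1)

One output value supplies only one identity like (13). We recover almost $n$ of them by working near a point where all the second-layer nodes of the target switch.

**A switching point.** Let $S$ and $D$ be diagonal $n\times n$ matrices, with $S_{ii}\in\{0,1\}$ and $D_{jj}\in\{-1,1\}$. Consider the open orthant in which $x_i'$ has sign $2S_{ii}-1$ and $x_j''$ has sign $D_{jj}$. There the arguments of the outer brackets in (3) form the vector

$$\psi(x)=\tfrac12\mathbf 1+Gx,\qquad G=(WS,\,-D).$$

The direction $h=(\mathbf 1,\,DWS\mathbf 1)$ satisfies $Gh=0$. Taking $x'$ small gives a zero of $\psi$ in this orthant and in the interior of the cube.

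Move this zero slightly along $h$ to a point $x^*$ with the following property. For every $\beta$ and $t$, the function $\lambda\mapsto z_t(x^*+\lambda h)$ is either nonzero at $0$ or identically zero near $0$. Only finitely many points of the line are excluded, since these functions are piecewise linear. The point $x^*$ depends on $S$ and $D$, but not on $\beta$.

**The network near $x^*$.** Fix $\beta$ and let $C=\{t:z_t(x^*)=0\}$. Let $\Lambda$ be diagonal, with $\Lambda_{tt}=1-\beta_t$ if $z_t(x^*)>0$ and $\Lambda_{tt}=0$ otherwise. Put $Z=(I-A\Lambda)^{-1}B$, with rows $Z_t$, and $\mathcal Z=\mathrm{span}\{Z_t:t\in C\}$.

Let $u_C$ be $u$ with the entries outside $C$ set to zero. Near $x^*$ we have $u=\Lambda z+u_C$, so

$$z(x)=z(x^*)+Z(x-x^*)+(I-A\Lambda)^{-1}A\,u_C(x). \tag{14}$$

Along the direction $h$, both $u_C$ and the sums $z_t$, $t\in C$, vanish near $x^*$. Therefore

$$Z_th=0\qquad\text{for all }t\in C. \tag{15}$$

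Consider a point near $x^*$ around which all the $z_t$ and $u_t$ are affine. There the gradient of $u_t$ is either zero or the gradient of $z_t$. The last matrix in (14) is strictly lower triangular. By induction on $t\in C$, the gradient of each such $u_t$ lies in $\mathcal Z$. Hence the gradient of the output lies in $Z_M+\mathcal Z$.

**Many identities.** The matrix $G$ has rank $n$. So for each $\chi\in\{0,1\}^n$ there is a point $x_\chi$ near $x^*$ at which $\psi_j$ has sign $2\chi_j-1$ for every $j$. Choose it in general position. Then for every $\beta$, all nodes are affine around $x_\chi$, and $\tilde f-f_W$ is either nonzero at $x_\chi$ or zero around it.

Call $\chi$ *correct* if $\tilde f(x_\chi)=f_W(x_\chi)$. Comparing gradients shows that a correct $\chi$ has $\chi^TG\in Z_M+\mathcal Z$.

The expected fraction of correct $\chi$ is at least $e^{-\sqrt n}$. So with probability at least $\frac12e^{-\sqrt n}$, this fraction is at least $\frac12e^{-\sqrt n}$. An affine subspace of dimension $k$ contains at most $2^k$ points of $\{0,1\}^n$. On this event, the differences of correct vectors therefore span a space of dimension at least $n-1-\sqrt n/\log2\ge3n/4$.

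For each such difference $\delta$, there is a vector $\mu$ supported on $C$ with

$$\mu^T(I-A\Lambda)^{-1}B=\delta^T(WS,\,-D). \tag{16}$$

**Differentiation.** Collect the equations (16) for all $S$, $D$, $\beta$ and all such $\delta$. Freeze the discrete data, including each $C$ and $\Lambda$. This gives a polynomial system in the nonzero weights, the vectors $\mu$ and $W$. There are countably many possible systems, so Lemma 1 applies to all of them for almost every $W$. We obtain

$$\dot\mu^TZ+\mu^T(I-A\Lambda)^{-1}(\dot B+\dot A\Lambda Z)=\delta^T(HS,\,0).$$

Multiply on the right by $h$. The first term vanishes by (15), because $\dot\mu$ is supported on $C$. With $y^T=\mu^T(I-A\Lambda)^{-1}$,

$$y^T(\dot Bh+\dot A\Lambda Zh)-\delta^THS\mathbf 1=0\qquad\text{for all }H. \tag{17}$$

Now draw $S$ and $D$ uniformly, independently of each other and of $\beta$. Let $a_0=\sum_{i\le n}\mathsf B_i$ and take the following steps, in order.

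1. For each $i\le n$, take $\eta=S_{ii}$, $\gamma=1$ and $a=-\tau_i$. This step alone forms $\Pi_i$.
2. For each $j\le n$, take $\eta=D_{jj}$, $\gamma=(WS\mathbf 1)_j$ and $a=\mathsf B_{n+j}$.
3. For each $t\le M$, take $\eta=1-\beta_t$ and $a=\mathsf A_t$. Let $\gamma=Z_th$ if $z_t(x^*)>0$, and $\gamma=0$ otherwise.

Both $z_t(x^*)$ and $Z_th$ depend only on $S$, $D$ and $\beta_1,\ldots,\beta_{t-1}$, so this is a process. The form $R_T(y,\delta)$ is the left side of (17), which gives (C2). Condition (C1) holds because the first $n$ steps are always active.

Here $T=M+2n$ and $\sum_s\mathrm{rank}\,a_s\le E+n^2$. Lemma 2 gives (4), and (5) follows as before. This proves Theorem 3.

If Corollary 1 failed, there would be a network violating it for each tolerance $1/k$. A subsequence of their parameters converges, and the limit has at most $E$ weights. Fix $x$. The output is continuous in the parameters, and there are finitely many $\beta$. So for large $k$ in the subsequence, every $\beta$ at which the limit is wrong gives an error above $1/k$. The limit is therefore exact at $x$ with probability at least $e^{-\sqrt n}$. This holds for every $x$, contradicting Theorem 3. **Q.E.D.**

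### 4.5 Linear output layer (Theorem 4)

Nodes with $w_t=0$ can be removed by conditioning on their faults. This lowers $L$ and strengthens both bounds, so assume that $w_t\neq0$ for $t\ge1$. Let

$$r_t(x)=f(x)-w_0-\sum_{s\le t}u_s(x)w_s,\qquad U_t=\mathrm{span}_x\,r_t(x).$$

Then $U_0=R^n$, and the network is exact at every input if and only if $U_L=0$. We always have $U_t+\mathrm{span}\,w_t=U_{t-1}+\mathrm{span}\,w_t$. If node $t$ is faulty, then $U_t=U_{t-1}$.

Define fixed subspaces backward in $t$. Put $V^0_t=R^n$, and $V^j_L=0$ for $j\ge1$. Let $j(t)$ be the least $j$ with $w_t\notin V^j_t$. Set $V^{j(t)}_{t-1}=V^{j(t)}_t+\mathrm{span}\,w_t$, and $V^j_{t-1}=V^j_t$ for the other $j$. These spaces decrease with $j$, and $\sum_{j\ge1}\dim V^j_0=L$.

With the convention $0^0=1$, put

$$d^j_t=\dim(U_t+V^j_t)-\dim V^j_t,\qquad \omega_j=\frac{1-p^{j-1}}{1-p^j},\qquad\Phi_t=\prod_{j\ge1}\omega_j^{d^j_t}.$$

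Note that $\prod_{k>j}\omega_k=1-p^j$. Since $\omega_1=0$, the variable $\Phi_L$ is the indicator of $U_L=0$.

We show that $\Phi_t$ is a supermartingale. Let $j=j(t)$. From time $t-1$ to time $t$, the numbers $d^k$ with $k<j$ do not change, because $w_t\in V^k_t$. The number $d^j$ does not fall, and each $d^k$ with $k>j$ falls by at most one.

If $w_t\notin U_{t-1}+V^j_t$, then $w_t\notin U_{t-1}+V^k_t$ for every $k>j$. In this case no $d^k$ falls, and $\Phi_t\le\Phi_{t-1}$.

Otherwise, a fault raises $d^j$ by one and leaves the others unchanged. Thus

$$\mathbb E[\Phi_t\mid\beta_1,\ldots,\beta_{t-1}]\le\left(p\,\omega_j+\frac{1-p}{1-p^j}\right)\Phi_{t-1}=\Phi_{t-1}.$$

Let $m_i$ be the number of $j\ge1$ with $\dim V^j_0\ge i$. Then $\sum_im_i=L$ and

$$\Pr(U_L=0)\le\Phi_0=\prod_{i=1}^n(1-p^{m_i})\le\left(1-p^{L/n}\right)^n,$$

by two applications of the arithmetic-geometric mean inequality. This proves (7).

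For (8), we use the Riccati recursion familiar from control over packet-dropping links [2, 3]. Put $Q_L=I$ and

$$Q_{t-1}=Q_t-(1-p)\frac{Q_tw_tw_t^TQ_t}{w_t^TQ_tw_t}.$$

Each $Q_t$ is positive definite, and $\det Q_{t-1}=p\det Q_t$. Minimizing over the value of node $t$ gives

$$\mathbb E[r_t^TQ_tr_t\mid x,\beta_1,\ldots,\beta_{t-1}]\ge r_{t-1}^TQ_{t-1}r_{t-1}.$$

Hence $\mathbb E\|r_L\|^2\ge\mathrm{tr}(Q_0\Sigma)\ge n(p^L\det\Sigma)^{1/n}$. **Q.E.D.**

## 5 Conclusions

Constant node redundancy does not suffice for exact tolerance of random node faults. This has been shown, for almost every weight matrix and large $n$, for an RBF target against general networks and for a single-output target against ReLU networks. For the RBF target and $n(\log n)^{O(1)}$ nodes, standby sparing uses the least number of weights up to a factor $O(\log\log n)$. With invertible $W$, a linear output layer and $mn$ hidden nodes, it is the most reliable design of all.

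Two questions are left open. The first is the gap between $n\sqrt{\log n/\log\log n}$ and $n\log n$ in the number of nodes. The second concerns approximation. Corollary 1 gives no estimate of its tolerance, and (8) needs a linear output layer. In particular, the results do not refute the conjecture in [10], which concerns prediction loss under weight faults. A version of Lemma 2 at a prescribed accuracy would show how much redundancy fault injection training needs for a given error.
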